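\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{Hypothesis $(\mathrm H_k)$}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\I}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\HLL}{\texttt{HyperLogLog}}

\title{\textsc{HyperLogLog} with limited independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\HLL{} estimates the number $N$ of distinct elements of a stream with $m$ registers and one hash function. Gerin (2026) proved exponential deviation inequalities for its output. They require a fully random hash function and leave out a window of thresholds around the typical value.

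For the same version of the algorithm, we assume only that the hashed values are uniform and $k$-wise independent. For every $N$ and every threshold, the tail probability is at most $e^{-m\I}+O(me^{-ck})$, where $\I$ is the Cram\'er transform of one register. It differs from its fully random value by $O(k^{-1/2}e^{-m\I}+me^{-ck})$. If $N\ge m^2$ and $k\ge C\log(2m)$, it is asymptotically equivalent to the Gaussian tail at $t=\sqrt{2m\I}$ whenever $1+t^2=o(\min(k,m))$. Examples show that $k$ has to be at least of order $\log m+t^2$ for such an estimate.
\end{abstract}

\section{Introduction: context and main results}

\subsection{A brief overview of \HLL{} and its hash function}

This article is about the error probabilities of \HLL, the cardinality estimator of Flajolet, Fusy, Gandouet and Meunier \cite{FFGM}. The algorithm reads a multiset with $N$ distinct elements and keeps $m=2^b$ registers. A hash function sends the $i$-th distinct element to a number in $(0,1)$. The first $b$ bits of this number select a register $J_i\in\{1,\dots,m\}$, and the other bits form a number $W_i\in(0,1)$. Put
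\[
Y_j=\min\{W_i: J_i=j\},\qquad R[j]=\max\bigl(1,-\lfloor\log_2Y_j\rfloor\bigr),\qquad
Z_N=\Bigl(\sum_{j=1}^m2^{-R[j]}\Bigr)^{-1},
\]
with $Y_j=1$ for an empty register. The algorithm stores the $R[j]$'s and returns $\hat N=\alpha_mm^2Z_N$, where $\alpha_m\to1/(2\log2)$. As in \cite{Gerin}, the registers are initialized at $1$.

The usual analysis takes place in the \textsc{RandomOracle} model, where the $N$ pairs $(J_i,W_i)$ are independent and uniform. We write $\PP_0,\E_0$ for this model. The mean and the variance of $\hat N$ were found in \cite{FFGM}, and Gerin recently bounded the tails.

\begin{theorem}[Gerin, Theorem 4 in \cite{Gerin}]\label{th:gerin}
Let $\mathcal J(x)=1/x-1+\log x$. For $N\ge1$, $0<\mu\le1$ and $\lambda\ge2$,
\[
\PP_0(m^2Z_N\le\mu N)\le e^{-m\mathcal J(\mu)},\qquad
\PP_0(m^2Z_N\ge\lambda N)\le e^{-m\mathcal J(\lambda/2)+\delta},
\]
with an explicit correction $\delta\le(2/\lambda+e^{-2})m^2/N$.
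\end{theorem}

Three questions remain. First, $m^2Z_N/N$ is typically close to $2\log2\approx1.386$, inside the window $(1,2)$ which Theorem \ref{th:gerin} does not cover. Lowering the constant $2$ is left open in \cite[Sec.~4.2]{Gerin}. Second, there is no matching lower bound. Third, storing a fully random hash function takes far more memory than storing the registers. We address these questions under the following standard assumption, where $k\ge2$.

\begin{hypothesis}
The pairs $(J_i,W_i)$, $1\le i\le N$, are uniform in $\{1,\dots,m\}\times(0,1)$, and any family of at most $k$ of them is independent.
\end{hypothesis}

We write $\PP,\E$ for an arbitrary law satisfying $(\mathrm H_k)$. The case $k\ge N$ is the \textsc{RandomOracle} model. Up to finite precision, a random polynomial with $k$ coefficients realizes $(\mathrm H_k)$; see Section \ref{sec:impl}.

\subsection{Main results and comments}

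Let $n=N/m$. The Laplace transform of one rescaled register is
\[
\Lambda(\theta)=\E_0\bigl[e^{\theta n2^{-R[1]}}\bigr]
=1+\sum_{r\ge1}\bigl(e^{\theta n2^{-r}}-e^{\theta n2^{-r-1}}\bigr)\Bigl(1-\frac{2^{-r}}m\Bigr)^N.
\]
We define the center and the rate function, which both depend on $m$ and $N$, by
\[
\kappa=\frac1{\Lambda'(0)},\qquad \I(x)=\sup_{\theta\in\mathbb R}\Bigl\{\frac\theta x-\log\Lambda(\theta)\Bigr\}.
\]
Thus $\I(x)>0$ for $x\ne\kappa$. For $N\ge m$, Proposition \ref{prop:closed} shows that $1/\kappa$ is within $10^{-5}+3m/N$ of $1/(2\log2)$. The tail event at level $x>0$ is
\[
\mathcal T_x=\begin{cases}\{m^2Z_N\le xN\}&\text{if }x\le\kappa\quad\text{(left-tail)},\\
\{m^2Z_N\ge xN\}&\text{if }x>\kappa\quad\text{(right-tail)}.\end{cases}
\]
Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are absolute too.

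\begin{theorem}\label{th:main}
Assume $(\mathrm H_k)$. For every $m=2^b\ge1$, $N\ge1$ and $x>0$, the following hold with $\Delta=Cme^{-ck}$.
\begin{itemize}
\item \textbf{Deviation inequality.}
\begin{equation}\label{eq:upper}
\PP(\mathcal T_x)\le e^{-m\I(x)}+\Delta.
\end{equation}
\item \textbf{Comparison with the random oracle.}
\begin{equation}\label{eq:compare}
|\PP(\mathcal T_x)-\PP_0(\mathcal T_x)|\le\frac C{\sqrt k}\,e^{-m\I(x)}+\Delta.
\end{equation}
\end{itemize}
One can take $\Delta=2e^{-k/14}$ if $k\ge24m$, and $\Delta=0$ if $k\ge N$.
\end{theorem}

The comparison is precise enough to identify the tail probability itself. Let $\overline\Phi(t)$ be the probability that a standard Gaussian variable exceeds $t$.

\begin{theorem}\label{th:sharp}
There are absolute constants $c,C>0$ with the following property. Assume $(\mathrm H_k)$ with $k\ge C\log(2m)$, and let $N\ge m^2$. If $t=\sqrt{2m\I(x)}$ satisfies $t^2\le c\min(k,m)$, then
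\[
\PP(\mathcal T_x)=\overline\Phi(t)\Bigl(1+O\Bigl(\frac{1+t}{\sqrt{\min(k,m)}}\Bigr)\Bigr).
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item For $k\ge N$, the bound \eqref{eq:upper} is at least as strong as Theorem \ref{th:gerin}. Indeed $Y_1/2\le2^{-R[1]}\le Y_1$, so that $\Lambda(\theta)\le1/(1-\theta)$ for $0\le\theta<1$. By \cite[Lemma 10]{Gerin} and Jensen's inequality, $\Lambda(-2y/n)\le(n+e^{-y}(y-1))/(n+y-1)$ for $y>1$. The $m$-th powers of these two majorants are the ones used in the Chernov bounds of \cite{Gerin}.
\item The term $\Delta$ is negligible once $k$ is a large multiple of $\log(2m)+m\I(x)$. For instance, tail probabilities polynomially small in $m$ keep their exponent with $k=O(\log m)$. Both parts of this requirement are needed (Section \ref{sec:lower}).
\item We have not evaluated $c$ and $C$, and our proof would give poor values. For numerical use one should take $k\ge24m$, where \eqref{eq:upper} is fully explicit.
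\end{enumerate}
\end{remark}

The following upper bounds are for $m=128$ and $N=10^9$. The last column is computed in Section \ref{sec:closed}.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
&Theorem \ref{th:gerin} (random oracle)&Theorem \ref{th:main} ($k\ge24m$)\\ \hline\hline
$\hat N\ge2N$&$1.6\times10^{-3}$&$5\times10^{-11}$\\
$\hat N\ge1.4N$&not covered&$2\times10^{-3}$\\
$\hat N\le N/2$&$9.35\times10^{-5}$&$2\times10^{-15}$\\ \hline
\end{tabular}
\end{center}

\subsection{Some related results}

Bar-Yossef et al.\ \cite{BJKST} and Kane, Nelson and Woodruff \cite{KNW} use limited independence to control the mean and the variance of the number of non-empty bins. Their algorithms reach small failure probabilities by repetition, which B{\l}asiok \cite{Blasiok} and Karayel \cite{Karayel} make space-efficient with expander walks. We study a single run of \HLL. For this, the closest work is by Dahlgaard, Knudsen, Rotenberg and Thorup \cite{DKRT}. They compare mixed tabulation hashing with the random oracle, using tables with more than $m$ entries, up to a small change of $N$ and an additive error polynomially small in the table size. For the related MinHash estimator they suggest, without proof, that independence $O(m\log m)$ is enough.

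For sums of bounded $k$-wise independent variables, Chernov-type bounds are due to Schmidt, Siegel and Srinivasan \cite{SSS}, and errors of order about $k^{-1/2}$ on distribution functions appear in \cite{BGP,DGJSV}. These results do not apply here, because one register already depends on all $N$ hashed values. We borrow from Gopalan and Yehudayoff \cite{GY} the idea of expanding a product around its mean and controlling the high-order terms by the low-order ones; see \cite{GKM} for complex factors. Their generating polynomial has linear factors and real roots. Ours has neither property, and we count its complex zeros instead.

\section{Preliminaries and heuristic}

To treat all $N$ at once, put
\[
n_*=\min(n,1),\qquad m_*=mn_*=\min(m,N),\qquad x_r=n2^{-r},\qquad u_r=x_r/n_*.
\]
Either $u_r=x_r$ for all $r$, or $u_r\le1/2$ for all $r\ge1$. Let $r_0\ge1$ be the index with $u_{r_0}\in(1/4,1/2]$. Define
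\[
U_j=u_{R[j]},\qquad S=U_1+\dots+U_m,\qquad\psi(\theta)=\log\E_0e^{\theta U_1}.
\]
With $a=1/(n_*x)$, the left-tail is $\{S\ge ma\}$ with $a\ge\psi'(0)$, the right-tail is $\{S\le ma\}$ with $a<\psi'(0)$, and $\I(x)=\sup_\theta\{\theta a-\psi(\theta)\}$.

For $r\ge1$ let $B_{j,r}=\#\{i:J_i=j,\ W_i<2^{-r}\}$, which has mean $x_r$. Since $R[j]\le r$ exactly when $B_{j,r}=0$, we have for complex $\theta$
\begin{equation}\label{eq:voids}
e^{\theta U_j}=1+\sum_{r\ge1}w_r\one_{B_{j,r}=0},\qquad w_r=e^{\theta u_r}-e^{\theta u_{r+1}}.
\end{equation}
Expanding in powers of $\theta$ gives $|w_r|\le e^{|\theta|u_r}-e^{|\theta|u_{r+1}}\le|\theta|u_re^{|\theta|u_r}$.

A random variable has \emph{degree at most $d$} if it is a finite sum of bounded functions, each depending on at most $d$ pairs $(J_i,W_i)$. Variables of degree at most $k$ have the same mean under $\PP$ and $\PP_0$. For an integer $B\ge0$, the Bonferroni inequalities place $\one_{B=0}$ between the partial sums of orders $d-1$ and $d$ of $\sum_l(-1)^l\binom Bl$, which differ by $\binom Bd$. Hence, if $B$ counts the pairs in a set of probability $y/N$,
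\begin{equation}\label{eq:bonf}
|\PP(B=0)-\PP_0(B=0)|\le y^k/k!\le e^{-k/4}\qquad\text{for }y\le k/4.
\end{equation}

We also use the model $\PP_\Po$ with a Poisson number of independent uniform pairs, of mean $N$. There the registers are independent, and each receives a Poisson process of rate $n$ on $(0,1)$.

\begin{lemma}\label{lem:compare}
(i) If $f\ge0$ is bounded and monotone, then $\E_0\prod_jf(Y_j)\le(\E_0f(Y_1))^m$. In particular $\E_0e^{\theta S}\le e^{m\psi(\theta)}$ for real $\theta$.

(ii) If $V\ge0$ is a function of the counts $(B_{j,r})_{j,r}$, then $\E_0V\le2\E_\Po V$.
\end{lemma}

\begin{proof}
(i) Given the numbers $A_j$ of elements in the registers, the $Y_j$'s are independent, and $\E_0[f(Y_j)\mid A_j]$ is a monotone function of $A_j$, the same for all $j$. The multinomial law is negatively associated \cite{JP}, so the mean of the product of these functions is at most the product of their means.

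(ii) The counts depend only on the pairs with $W_i<1/2$. Given their number $q$, these pairs have the same law in both models. For $q\le N$, the ratio of the binomial and Poisson probabilities of $q$ is $(e/4)^{N/2}\prod_{0\le l<q}(2-2l/N)$. The logarithm of the product is at most $\log2+N\int_0^{1/2}\log(2-2y)\,dy=\log2+\frac N2\log(4/e)$.
\end{proof}

Put $M(\theta)=\E_\Po e^{\theta U_1}$ and $X=(S-\E_\Po S)/\sqrt{m_*}$.

\begin{lemma}\label{lem:one}
There are absolute constants $\theta_*\in(0,1/8]$ and $C_0$ such that the following hold for $|\theta|\le\theta_*$ and $\zeta=\theta\sqrt{m_*}$.

(i) For real $\theta$, $cn_*\le\psi''(\theta)\le C$. Moreover $1/12\le\psi'(0)\le1$.

(ii) For complex $\theta$, $|M(\theta)|\ge1/2$ and $|\E_\Po e^{\zeta X}|\le e^{C_0|\zeta|^2}$.

(iii) For real $\theta$, $\frac12e^{-C_0\zeta^2}\le\E_0e^{\zeta X}\le2e^{C_0\zeta^2}$.
\end{lemma}

\begin{proof}
If $n<1$ then $U_1\le1/2$. If $n\ge1$ then $U_1\le nY_1$, which under $\PP_0$ and $\PP_\Po$ is stochastically smaller than a standard exponential variable. This gives the upper bounds in (i) and $|M(\theta)-1|\le C|\theta|$. Next,
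\[
\PP_0(U_1\le u_{r_0}/2)\ge1-e^{-x_{r_0}}\ge n_*/8,\qquad
\PP_0(u_{r_0}\le U_1\le2)\ge1-x_{r_0}-e^{-2}\ge1/3.
\]
These two ranges are at distance at least $1/8$, and tilting by $e^{\theta U_1}$ reduces their probabilities by at most a constant factor. The lower bounds in (i) follow.

Let $\bar U=U_1-\E_\Po U_1$. Then $|\E_\Po e^{\theta\bar U}-1|\le|\theta|^2\E_\Po[\bar U^2e^{|\bar U|/8}]\le Cn_*|\theta|^2$, where for $n<1$ we use $\PP_\Po(U_1\ne1/2)\le n$. Taking $m$-th powers gives (ii). Finally (iii) follows from Lemma \ref{lem:compare}(ii) and $\E_0e^{\zeta X}\,\E_0e^{-\zeta X}\ge1$.
\end{proof}

We shall use Esseen's smoothing inequality in the following form \cite[Chap.~V, Th.~1]{Petrov}. If $\nu,\nu_0$ are probability measures on $\mathbb R$ and $T>0$, their Kolmogorov distance satisfies
\begin{equation}\label{eq:esseen}
d_K(\nu,\nu_0)\le\int_{-T}^T\frac{|\hat\nu(u)-\hat\nu_0(u)|}{|u|}\,du+C\sup_y\nu_0\bigl([y,y+1/T]\bigr).
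\end{equation}

Here is the intuition for what follows. In the Poisson model, $e^{\zeta X}$ is a product over the registers. Its orthogonal expansion has almost all its weight in degrees $O(1+|\zeta|^2)$, which suggests that $k\gg1+|\zeta|^2$ is enough to determine its mean. However, $(\mathrm H_k)$ says nothing about the terms of high degree. We therefore mark the degree by a variable $z$ and obtain a random polynomial $G(z)$. Because $G$ is a product, having many zeros near the origin is an event which can be detected in low degree, so it is unlikely under $\PP$. A deterministic lemma then shows that $G$ is close to its truncation.

\section{Proof of Theorem \ref{th:main}: Laplace transforms under $(\mathrm H_k)$}

The theorem rests on two propositions, one for each range of $k$.

\begin{proposition}[Large $k$]\label{prop:large}
If $k\ge24m$, the laws of $(Y_1,\dots,Y_m)$ under $\PP$ and $\PP_0$ are at total variation distance at most $2e^{-k/14}$.
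\end{proposition}

\begin{proposition}[Small $k$]\label{prop:small}
There are absolute constants $C_1,c_1,\gamma>0$ such that, if
\begin{equation}\label{eq:range}
C_1\log(2m)\le k\le24m_*,
\end{equation}
then the event $\Omega=\{|X|\le\sqrt k\}$ satisfies $\PP(\Omega^c)\le e^{-c_1k}$, and for all real $\xi,u$ with $|\xi|,|u|\le\gamma\sqrt k$,
\[
\bigl|\E[e^{(\xi+iu)X}\one_\Omega]-\E_0e^{(\xi+iu)X}\bigr|\le e^{-c_1k}\,\E_0e^{\xi X}.
\]
\end{proposition}

\begin{proof}[Proof of ``Propositions \ref{prop:large} and \ref{prop:small} imply Theorem \ref{th:main}'']
Lemma \ref{lem:compare}(i) and the Chernov method give $\PP_0(\mathcal T_x)\le e^{-m\I(x)}$. This settles the case $k\ge N$ and, by Proposition \ref{prop:large}, the case $k\ge24m$. If $k<C_1\log(2m)$ then $2me^{-k/C_1}>1$ and there is nothing to prove. So assume \eqref{eq:range}. We treat $\{S\ge ma\}$ with $a\ge\psi'(0)$; for the other tail, replace $U_j$ by $-U_j$.

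Put $\eta=e^{-c_1k}$, $T=\gamma\sqrt k$ and $\theta_0=T/\sqrt{m_*}\le\gamma\sqrt{24}$. We may decrease $\gamma$, and in particular assume $2\theta_0\le\theta_*$.

\emph{The deviation inequality.} Suppose that $a=\psi'(\theta)$ for some $\theta\in[0,\theta_0]$. Let $\xi=\theta\sqrt{m_*}$ and $y=(ma-\E_\Po S)/\sqrt{m_*}$, so that $\mathcal T_x=\{X\ge y\}$. By Lemma \ref{lem:compare}(i),
\[
\Gamma:=e^{-\xi y}\,\E_0e^{\xi X}\le e^{-m\I(x)}\le1.
\]
Let $\nu$ be the law of $X$ under the probability measure proportional to $e^{\xi X}\one_\Omega\,d\PP$, and let $f(z)=e^{-\xi(z-y)}\one_{z\ge y}$. Proposition \ref{prop:small} with $u=0$ gives
\begin{equation}\label{eq:tilt}
\Bigl|\PP(\mathcal T_x)-\Gamma\int f\,d\nu\Bigr|\le2\eta.
\end{equation}
Since $f\le1$, this proves \eqref{eq:upper}.

\emph{The comparison.} The law $\PP_0$ also satisfies $(\mathrm H_k)$, so \eqref{eq:tilt} holds for $\PP_0$ and the corresponding measure $\nu_0$. As $f$ has total variation at most $2$, it is enough to bound $d_K(\nu,\nu_0)$. Both measures are supported in $[-\sqrt k,\sqrt k]$. With Proposition \ref{prop:small}, this gives $|\hat\nu(u)-\hat\nu_0(u)|\le\min(4\eta,2|u|\sqrt k)$ for $|u|\le T$. The integral in \eqref{eq:esseen} is therefore $O(\sqrt{\eta k})$, which is absorbed in $\Delta$.

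For the other term in \eqref{eq:esseen}, call a register $j$ \emph{free} if $B_{j,r_0}=1$ and $B_{j,r_0+2}=0$. In the Poisson model this has probability $\frac34x_{r_0}e^{-x_{r_0}}\ge n_*/10$. By the binomial Chernov bound and Lemma \ref{lem:compare}(ii), the $\PP_0$-probability of having fewer than $m_*/20$ free registers is at most $2e^{-m_*/80}$. Condition on the set of free registers, on the indices of the elements achieving their minima, and on all the other pairs. The free $U_j$'s are then independent, equal to $u_{r_0}/2$ with probability $2/3$ and to $u_{r_0}/4$ otherwise. Tilting by $e^{\theta S}$ replaces $2/3$ by a number in $[1/2,3/4]$. An interval $I$ of length $1/T$ contains at most $1+16\sqrt{m_*}/T$ possible values of $X$. With at least $m_*/20$ free registers, each value has tilted conditional probability $O(m_*^{-1/2})$. Using the Cauchy--Schwarz inequality on the exceptional event,
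\[
\E_0[e^{\xi X}\one_{X\in I}]\le\frac C{\sqrt k}\E_0e^{\xi X}+\bigl(2e^{-m_*/80}\,\E_0e^{2\xi X}\bigr)^{1/2}\le\frac C{\sqrt k}\E_0e^{\xi X}.
\]
The last step uses Lemma \ref{lem:one}(iii) and $\xi^2\le24\gamma^2m_*$, with $\gamma$ small. Hence $\nu_0(I)\le C/\sqrt k$, and \eqref{eq:compare} follows.

\emph{Larger deviations.} If $a>\psi'(\theta_0)$, both $\PP(\mathcal T_x)$ and $\PP_0(\mathcal T_x)$ are at most their values for $a=\psi'(\theta_0)$. By \eqref{eq:tilt} and Lemma \ref{lem:one}(i), these are at most
\[
\exp\Bigl(-m\int_0^{\theta_0}u\psi''(u)\,du\Bigr)+2\eta\le e^{-ck}+2\eta.
\]
This gives both \eqref{eq:upper} and \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:large}: large $k$}

We fix the elements achieving the minima and apply inclusion--exclusion to the others, as is done for min-wise hashing \cite{Indyk,CHLW}.

\begin{proof}
Let $T=k/4$ and let $\mathcal B$ be a Borel subset of $\{y:n\sum_jy_j\le T\}$. For a set $I$ of $s\le m$ elements, let $Y^I$ be the vector of minima computed from $I$ alone. Let $E_I$ be the event that the elements of $I$ fall in distinct registers and $Y^I\in\mathcal B$. Let $B_I$ count the $i\notin I$ with $W_i<Y^I_{J_i}$. There are almost surely no ties, so
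\[
\one_{Y\in\mathcal B}=\sum_I\one_{E_I}\one_{B_I=0}.
\]
The Bonferroni inequalities with $d=k-s$ give a minorant of degree at most $k$, which falls short by at most $\sum_I\one_{E_I}\binom{B_I}{k-s}$. Under $\PP_0$, given the pairs in $I$ and on $E_I$, the variable $B_I$ is binomial with mean at most $T$. Moreover
\[
\sum_{|I|=s}\PP_0(E_I)\le\binom Ns\frac{m!}{(m-s)!\,m^s}\frac{(T/n)^s}{s!}\le\binom ms\frac{T^s}{s!}.
\]
Therefore
\[
\PP_0(Y\in\mathcal B)-\PP(Y\in\mathcal B)\le\sum_{s=0}^m\binom ms\frac{T^s}{s!}\frac{T^{k-s}}{(k-s)!}
=\binom{m+k}m\frac{T^k}{k!}\le5^m\Bigl(\frac54\Bigr)^k\Bigl(\frac e4\Bigr)^k\le5^me^{-k/7}.
\]
Lemma \ref{lem:compare}(i) with $f(y)=e^{4ny/5}$ gives $\PP_0(n\sum_jY_j>T)\le5^me^{-k/5}$. The total variation distance is thus at most $2\cdot5^me^{-k/7}\le2e^{-k/14}$.
\end{proof}

\subsection{A lemma on polynomials with few zeros}

Fix $\tau=(3/2)^{1/8}$ and $\mathbb D=\{|z|<\tau\}$. Zeros are counted with multiplicity. The next proof uses a logarithmic derivative, in the spirit of the Mason--Stothers theorem.

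\begin{lemma}\label{lem:zeros}
There is an absolute constant $L\ge1$ with the following property. Let $G$ be a complex polynomial with $G(0)=1$, and let $P$ be the sum of its terms of degree at most $K$. Suppose that each of $G$ and $P$ has at most $s$ zeros in $\mathbb D$, where $1\le s\le K/2$, and that $|P|\le H$ on $\mathbb D$. Put $\eta=(\deg G)L^s\tau^{-K/2}$. If $8\eta H^2\le1$, then $|G(1)-P(1)|\le8\eta H^2$.
\end{lemma}

\begin{proof}
Write
\[
\Psi(z)=\frac{G'(z)}{G(z)}-\frac{P'(z)}{P(z)}=\sum_\alpha\frac{e_\alpha}{z-\alpha},
\]
where $\alpha$ runs over the zeros of $G$ (with $e_\alpha=1$) and those of $P$ (with $e_\alpha=-1$). Since $G/P=1+O(z^{K+1})$ near $0$, the function $\Psi$ vanishes to order at least $K$ at $0$. Let $\Pi(z)=\prod_{\alpha\in\mathbb D}(z-\alpha)$, of degree $q\le2s\le K$. We claim that
\begin{equation}\label{eq:identity}
\Pi(z)\Psi(z)=\sum_{\alpha\notin\mathbb D}e_\alpha\frac{\Pi(\alpha)}{z-\alpha}\Bigl(\frac z\alpha\Bigr)^K.
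\end{equation}
Indeed, $(\Pi(z)-\Pi(\alpha)(z/\alpha)^K)/(z-\alpha)$ is a polynomial of degree less than $K$ for every $\alpha$, and $\Pi(\alpha)=0$ for $\alpha\in\mathbb D$. The difference of the two sides is thus a polynomial of degree less than $K$. It vanishes to order $K$ at $0$, so it is zero.

By Chebyshev's theorem, a monic polynomial of degree $q$ reaches a modulus at least $(l/4)^q$ on any closed interval of length $l$. Applying this to $\prod_{\alpha\in\mathbb D}(t-|\alpha|)$, we find $t\in[1,\sqrt\tau]$ such that $|\Pi(z)|\ge((\sqrt\tau-1)/4)^q$ on the circle $|z|=t$. In particular $G$ and $P$ have no zero on this circle. For $\alpha\notin\mathbb D$ we have $|\Pi(\alpha)||\alpha|^{-K}\le2^q\tau^{q-K}$. So \eqref{eq:identity} gives
\[
\oint_{|z|=t}|\Psi(z)|\,|dz|\le\frac{4\pi\sqrt\tau\,\deg G}{\tau-\sqrt\tau}\Bigl(\frac{8\tau}{\sqrt\tau-1}\Bigr)^{2s}\tau^{-K/2}\le\eta
\]
for a suitable $L$. Let $\beta=G(t)/P(t)$, and note that $H\ge1$ and $\eta H\le1/8$. Integrating $\Psi$ along the circle shows that $|G-\beta P|\le2\eta|\beta|H$ there. By the maximum principle this also holds inside. At $z=0$ it yields $|\beta|\le2$ and $|1-\beta|\le4\eta H$. At $z=1$ it then yields $|G(1)-P(1)|\le4\eta H+4\eta H^2$.
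\end{proof}

\subsection{Proof of Proposition \ref{prop:small}: small $k$}

The main step is an approximation in low degree which remains valid under $\PP$.

\begin{lemma}\label{lem:approx}
There are absolute constants $\gamma_0,c_0>0$ such that, if \eqref{eq:range} holds with $C_1$ large enough, then for every complex $\zeta$ with $|\zeta|\le\gamma_0\sqrt k$ there is a variable $Q$ of degree at most $k/4$ with
\[
\bigl(\E_0|e^{\zeta X}-Q|^2\bigr)^{1/2}\le e^{-c_0k},\qquad\PP\bigl(|e^{\zeta X}-Q|>e^{-c_0k}\bigr)\le e^{-c_0k}.
\]
\end{lemma}

\begin{proof}
Let $K=\lfloor k/4\rfloor$ and $\theta=\zeta/\sqrt{m_*}$. We take $2\gamma_0\sqrt{24}\le\theta_*$, so that $|\theta|\le\theta_*/2$. Put $F_j=e^{\theta U_j}/M(\theta)$ and $F=\prod_jF_j=e^{\zeta X}/\E_\Po e^{\zeta X}$. We write $\|\cdot\|$ for the norm of $L^2(\PP_\Po)$.

\medskip\noindent\textbf{Step 1: expansion.} Define Charlier polynomials in $B_{j,r}$ by
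\[
\sum_{d\ge0}\varphi_{j,r,d}\,z^d=(1-z)^{B_{j,r}}e^{-(1-z)x_r}.
\]
Then $\varphi_{j,r,d}$ has degree at most $d$, $\varphi_{j,r,0}=e^{-x_r}$, and $\sum_d\varphi_{j,r,d}=\one_{B_{j,r}=0}$. By independence of increments, the Poisson mean of the product of the generating functions for $(j,r,z)$ and $(j,r',z')$ is $\exp(zz'\min(x_r,x_{r'})-x_r-x_{r'})$. Hence $\varphi_{j,r,d}$ and $\varphi_{j,r',d'}$ are orthogonal for $d\ne d'$, and
\begin{equation}\label{eq:norm}
\|\varphi_{j,r,d}\|^2=e^{-2x_r}x_r^d/d!.
\end{equation}
Let $g_{j,0}=1$ and $g_{j,d}=M(\theta)^{-1}\sum_{r\ge1}w_r\varphi_{j,r,d}$ for $d\ge1$. Since $\sum_r|w_r|<\infty$, the variable $g_{j,d}$ has degree at most $d$. Minkowski's inequality, $\tau^8=3/2$ and $x_r\ge u_r-1/2$ give
\[
\Bigl(\sum_{d\ge1}\tau^{8d}\|g_{j,d}\|^2\Bigr)^{1/2}\le2\sum_r|w_r|e^{-x_r}\bigl(e^{3x_r/2}-1\bigr)^{1/2}
\le C|\theta|\sqrt{n_*}\sum_ru_r^{3/2}e^{-u_r/8}.
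\]
The last sum is bounded because the $u_r$'s form a geometric sequence of ratio $1/2$. Thus
\begin{equation}\label{eq:v}
v:=m\sum_{d\ge1}\tau^{8d}\|g_{1,d}\|^2\le C|\zeta|^2\le C\gamma_0^2k.
\end{equation}
By \eqref{eq:voids}, $F_j=\sum_dg_{j,d}$ is an orthogonal expansion in $L^2(\PP_\Po)$. So is $F=\sum_dp_d$, where $p_d=\sum_{d_1+\dots+d_m=d}\prod_jg_{j,d_j}$. Moreover $\sum_d\tau^{8d}\|p_d\|^2=(1+v/m)^m\le e^v$. Set
\[
G_j(z)=\sum_{d\le K}g_{j,d}z^d,\qquad G(z)=\prod_{j=1}^mG_j(z),\qquad P(z)=\sum_{d\le K}p_dz^d.
\]
Then $P$ is the truncation of $G$ to degree $K$, and Lemma \ref{lem:compare}(ii) gives
\begin{equation}\label{eq:L2}
\E_0|F-P(1)|^2\le2e^v\tau^{-8K}.
\end{equation}

\medskip\noindent\textbf{Step 2: $G(1)$ is close to $F$ under $\PP$.} Let $\mathcal A$ be the event that $B_{j,r}>0$ for all $j$ and all $r\ge1$ with $x_r>K$. If it fails, then $K<n$ and some register has no value in $(0,K/n)$. By \eqref{eq:bonf}, $\PP(\mathcal A^c)\le2me^{-K}$. Put $h_{j,r}=\sum_{d\le K}\varphi_{j,r,d}$. On $\mathcal A$ we have $U_j\le K$, and so
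\[
\Bigl|\frac{G_j(1)}{F_j}-1\Bigr|\le D_j:=e^{K/8}\Bigl(\sum_{x_r\le K}|w_r|\,|h_{j,r}-\one_{B_{j,r}=0}|+\sum_{x_r>K}|w_r|\,|h_{j,r}|\Bigr).
\]
On $\{B_{j,r}=0\}$, the variable $h_{j,r}$ equals $h^0=e^{-x_r}\sum_{d\le K}x_r^d/d!\in[0,1]$. Hence
\[
(h_{j,r}-\one_{B_{j,r}=0})^2=h_{j,r}^2+(1-2h^0)\one_{B_{j,r}=0},
\]
where $h_{j,r}^2$ has degree at most $k$. For $x_r\le K$ we deduce from \eqref{eq:bonf}, Lemma \ref{lem:compare}(ii) and \eqref{eq:norm} that
\[
\E(h_{j,r}-\one_{B_{j,r}=0})^2\le e^{-K}+2\sum_{d>K}e^{-2x_r}x_r^d/d!\le3\cdot2^{-K}.
\]
The corresponding weights $|w_r|$ sum to at most $e^{K/8}$. For $x_r>K$ we use $\E h_{j,r}^2\le2\|h_{j,r}\|^2\le2e^{-x_r}$ and $|w_r|\le e^{x_r/8}$. Altogether
\[
\E D_j\le\sqrt3\,e^{K/4}2^{-K/2}+Ce^{-K/4}\le Ce^{-K/12}.
\]
Outside an event of probability $Cme^{-K/24}$, the event $\mathcal A$ holds and $\sum_jD_j\le e^{-K/24}$. In that case
\begin{equation}\label{eq:GF}
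|G(1)/F-1|\le2e^{-K/24}.
\end{equation}

\medskip\noindent\textbf{Step 3: $P$ and $G$ have few zeros under $\PP$.} Let $1\le s\le K/2$ be an integer. If a polynomial $\sum f_dz^d$ with $f_0=1$ has $q$ zeros in $\mathbb D$, then Jensen's formula, the concavity of $\log$ and Parseval's identity give
\begin{equation}\label{eq:jensen}
(t/\tau)^{2q}\le\sum_d|f_d|^2t^{2d}\qquad(t\ge\tau).
\end{equation}
The variable $V_1=\sum_{d\le K}\tau^{8d}|p_d|^2$ has degree at most $2K$, so $\E V_1\le2e^v$. Suppose that $V_1<\tau^{2s}$. Then \eqref{eq:jensen} with $t=\tau^4$ shows that $P$ has at most $s$ zeros in $\mathbb D$. The Cauchy--Schwarz inequality shows that $|P|\le(V_1/(1-\tau^{-6}))^{1/2}\le2\tau^s$ on $\mathbb D$.

For $G$, put $A=\tau^2/(\tau^2-1)^2>1$ and
\[
V_2=\sum_{d_1+\dots+d_m\le2K}\ \prod_{j:\,d_j\ge1}A\tau^{8d_j}|g_{j,d_j}|^2.
\]
This variable has degree at most $4K\le k$, so $\E V_2\le2(1+Av/m)^m\le2e^{Av}$. We claim that $V_2\ge\tau^{2s}$ whenever $G$ has more than $s$ zeros in $\mathbb D$.

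Let $q_j$ be the number of zeros of $G_j$ in $\mathbb D$. If $q_j\ge1$, then \eqref{eq:jensen} with $t=\tau^2$ gives
\[
\sum_{d=1}^K\tau^{4d}|g_{j,d}|^2\ge\tau^{2q_j}-1\ge(1-\tau^{-2})\tau^{2q_j}.
\]
Since $\sum_{d\ge1}(\tau^2-1)\tau^{-2d}=1$, the term of some index $d=d_j\in\{1,\dots,K\}$ is at least $(\tau^2-1)\tau^{-2d}$ times the right-hand side. This means that
\[
A\tau^{8d_j}|g_{j,d_j}|^2\ge\tau^{2(d_j+q_j)}.
\]
Select the registers with $q_j\ge1$ one at a time, and stop as soon as $\sum(d_j+q_j)\ge s$. The selected $d_j$'s sum to at most $s+K\le2K$. They therefore define a term of $V_2$, and this term is at least $\tau^{2s}$. The claim is proved.

By Markov's inequality, outside an event of probability $4e^{Av}\tau^{-2s}$, both $G$ and $P$ have at most $s$ zeros in $\mathbb D$ and $|P|\le H:=2\tau^s$ there.

\medskip\noindent\textbf{Step 4: conclusion.} Fix an absolute constant $\sigma\in(0,1/2]$ with $(L\tau^2)^\sigma\le\tau^{1/4}$, and take $s=\lfloor\sigma K\rfloor$. For $C_1$ large we have $s\ge\sigma k/10$ and $32mK\tau^{-K/4}\le1$. For $\gamma_0$ small, \eqref{eq:v} gives $e^{Av}\le\tau^s$. Since $\deg G\le mK$, Lemma \ref{lem:zeros} shows that, outside an event of probability $4\tau^{-s}$,
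\[
|G(1)-P(1)|\le32mK\tau^{-K/4}\qquad\text{and hence}\qquad|G(1)|\le3\tau^{K/2}.
\]
We combine this with \eqref{eq:GF} and note that $\tau^{1/2}e^{-1/24}<e^{-1/70}$. Outside an event of probability $4\tau^{-s}+Cme^{-K/24}$,
\[
|F-P(1)|\le32mK\tau^{-K/4}+12e^{-K/70}.
\]
For $C_1$ large, this error, this probability and the bound \eqref{eq:L2} are all at most $e^{-ck}$, where $c$ does not depend on $\gamma_0$. Take $Q=P(1)\,\E_\Po e^{\zeta X}$. The last factor has modulus at most $e^{C_0\gamma_0^2k}$, so decreasing $\gamma_0$ once more proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
Let $\eta=e^{-c_0k}$, and let $\zeta,Q$ be as in Lemma \ref{lem:approx}. The variables $Q$ and $|Q|^2$ have degree at most $k$. With Lemma \ref{lem:one}(iii), this gives
\[
|\E Q-\E_0e^{\zeta X}|\le\eta,\qquad(\E|Q|^2)^{1/2}\le3e^{2C_0|\zeta|^2}.
\]
First take $\zeta=\pm\beta\sqrt k$ with $\beta=\min(\gamma_0,1/(4C_0))$. If $\pm X>\sqrt k$ and $|e^{\zeta X}-Q|\le\eta$, then $|Q|\ge e^{\beta k}/2$. Markov's inequality gives $\PP(\Omega^c)\le2\eta+72e^{-\beta k}$.

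Now take $\zeta=\xi+iu$, so that $|\zeta|\le2\gamma\sqrt k$, where $2\gamma\le\gamma_0$. Splitting according to the event $\Omega\cap\{|e^{\zeta X}-Q|\le\eta\}$, we get
\[
\bigl|\E[e^{\zeta X}\one_\Omega]-\E Q\bigr|\le\eta+e^{2\gamma k}\eta+3e^{8C_0\gamma^2k}\bigl(3\eta+72e^{-\beta k}\bigr)^{1/2}.
\]
Since $\E_0e^{\xi X}\ge\frac12e^{-C_0\gamma^2k}$, the proposition follows for $\gamma$ small and $C_1$ large.
\end{proof}

\section{Proof of Theorem \ref{th:sharp}: an equivalent for the tails}

It remains to estimate $\PP_0(\mathcal T_x)$. We use classical tools: analytic depoissonization, then Cram\'er's method for a Laplace transform which is nearly a power (as in \cite{Hwang}). In this section $N\ge m^2$, so that $u_r=x_r$ and $e^\psi=\Lambda$. Recall that
\begin{equation}\label{eq:exp}
0\le e^{-y}-(1-y/N)^N\le y^2e^{-y}/N\qquad(0\le y\le N).
\end{equation}

\begin{lemma}\label{lem:depo}
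There is an absolute constant $\theta_1\in(0,\theta_*]$ such that $\E_0e^{\theta S}=e^{m\psi(\theta)+g(\theta)}$ on the complex disc $|\theta|\le2\theta_1$, where $\psi$ and $g$ are analytic, bounded by $1$ in modulus, and vanish at $0$.
\end{lemma}

\begin{proof}
We have $|\Lambda(\theta)-1|\le C|\theta|$ near $0$, which gives the assertion on $\psi$. Let $M(\theta,z)=1+\sum_{r\ge1}w_re^{-zx_r}$. With a Poisson number of pairs of mean $zN$, and the same scaling of the $U_j$'s, the mean of $e^{\theta S}$ is $M(\theta,z)^m$. So $\E_0e^{\theta S}$ is $N!/N^N$ times the coefficient of $z^N$ in the entire function $e^{Nz}M(\theta,z)^m$. Cauchy's formula and Stirling's bound give
\[
\Bigl|\frac{\E_0e^{\theta S}}{\Lambda(\theta)^m}\Bigr|\le\sqrt N\int_{-\pi}^\pi e^{-N(1-\cos\phi)}\Bigl|\frac{M(\theta,e^{i\phi})}{\Lambda(\theta)}\Bigr|^md\phi.
\]
For $|\phi|\le\pi/3$, \eqref{eq:exp} gives
\[
|M(\theta,e^{i\phi})-\Lambda(\theta)|\le\sum_r|w_r|\bigl(|\phi|x_re^{-x_r/2}+x_r^2e^{-x_r}/N\bigr)\le C(|\phi|+1/N).
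\]
As $m\le\sqrt N$, the integrand is then at most $Ce^{-cN\phi^2+C\sqrt N|\phi|}$. For $|\phi|>\pi/3$ we use $|M(\theta,e^{i\phi})|\le e^{|\theta|n/2}\max(1,e^{-(n/2)\cos\phi})$, and the integrand is at most $e^{-N/2+C|\theta|N}$. The ratio $\E_0e^{\theta S}/\Lambda(\theta)^m$ is thus bounded by an absolute constant on a disc of absolute radius. It equals $1$ at $0$, so by Schwarz's lemma it is within $1/2$ of $1$ on a smaller such disc. Let $g$ be its logarithm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Again we treat $\{S\ge ma\}$, the other tail being symmetric. By Lemma \ref{lem:one}(i), the condition $t^2\le cm$ with $c$ small forces $a=\psi'(\theta)$ for some $\theta\in[0,\theta_1]$. Let $\sigma^2=m\psi''(\theta)\asymp m$. Under $\PP_0$ tilted by $e^{\theta S}$, Lemma \ref{lem:depo} and Taylor's formula show that $(S-ma)/\sigma$ has characteristic function
\[
\exp\bigl(-u^2/2+O((|u|+|u|^3)/\sqrt m)\bigr)\qquad(|u|\le c\sqrt m).
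\]
By \eqref{eq:esseen}, its law is at Kolmogorov distance $O(m^{-1/2})$ from the standard Gaussian law. Undoing the tilt,
\[
\PP_0(\mathcal T_x)=e^{-t^2/2+g(\theta)}\bigl(\mathcal R(\theta\sigma)+O(m^{-1/2})\bigr),\qquad
\mathcal R(y)=\int_0^\infty\frac{e^{-yz-z^2/2}}{\sqrt{2\pi}}\,dz=e^{y^2/2}\overline\Phi(y).
\]
From $t^2=2m\int_0^\theta u\psi''(u)\,du$ we get $t\asymp\theta\sigma\asymp\theta\sqrt m$ and $\theta\sigma=t(1+O(\theta))$. Also $g(\theta)=O(\theta)$, $\mathcal R(y)\asymp(1+y)^{-1}$ and $|\mathcal R'(y)|\le C(1+y)^{-2}$ for $y\ge0$. Hence $e^{g(\theta)}\mathcal R(\theta\sigma)-\mathcal R(t)=O(\theta/(1+t))=O(m^{-1/2})$, and
\[
\PP_0(\mathcal T_x)=\overline\Phi(t)+O\bigl(m^{-1/2}e^{-t^2/2}\bigr).
\]
The assumptions on $k$ and $t$ give $\Delta=O(k^{-1/2}e^{-t^2/2})$. We conclude with \eqref{eq:compare} and $e^{-t^2/2}\asymp(1+t)\overline\Phi(t)$.
\end{proof}

\section{Final comments}

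\subsection{Bounds in closed form}\label{sec:closed}

The function $\Lambda$ is close to $\Lambda_\infty(\theta)=\log_2\frac{2-\theta}{1-\theta}$. This function, and the small periodic fluctuations around it, already appear in \cite{FFGM}.

\begin{proposition}\label{prop:closed}
Assume $(\mathrm H_k)$ and $N\ge m$. Let $\omega=10^{-5}$ and let $\Delta$ be as in Theorem \ref{th:main}. Then $|1/\kappa-1/(2\log2)|\le\omega+3m/N$, and for all $\mu,\lambda>0$,
\begin{align*}
\PP(m^2Z_N\le\mu N)&\le\Bigl(\log_2\frac{2-\theta}{1-\theta}\Bigr)^m\exp\Bigl(-\frac{m\theta}{(1+\omega)\mu}\Bigr)+\Delta&&(0\le\theta<1),\\
\PP(m^2Z_N\ge\lambda N)&\le\Bigl(\log_2\frac{2+\theta}{1+\theta}\Bigr)^m\exp\Bigl(m\theta\Bigl(\frac1\lambda+\omega+\frac{3m}N\Bigr)\Bigr)+\Delta&&(\theta\ge0).
\end{align*}
\end{proposition}

\begin{proof}
Let $\chi(y)=\log2\sum_{r\in\mathbb Z}y2^{-r}e^{-y2^{-r}}$. As a periodic function of $\log_2y$, it has Fourier coefficients $\Gamma(1-2\pi il/\log2)$, $l\in\mathbb Z$. The identity $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$ gives $|\chi-1|\le\omega$. Extend $x_r$ and $w_r$ to all $r\in\mathbb Z$ and put, for $\theta<1$,
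\[
\Lambda^*(\theta)=1+\sum_{r\in\mathbb Z}w_re^{-x_r}=1+\int_{1-\theta}^{1-\theta/2}\frac{\chi(ny)}{y\log2}\,dy.
\]
Then $|\Lambda^*-\Lambda_\infty|\le\omega|\Lambda_\infty-1|$. Moreover $0\le e^{-x_r}-\PP_0(R[1]\le r)\le x_r^2e^{-x_r}/n$ for all $r$. This follows from \eqref{eq:exp} for $r\ge1$, and from $x_r\ge n\ge1$ for $r\le0$.

For $0\le\theta<1/(1+\omega)$, the convexity of $\Lambda_\infty$ now gives $\Lambda(\theta)\le\Lambda^*(\theta)\le\Lambda_\infty((1+\omega)\theta)$. For $\theta\ge0$,
\[
\Lambda(-\theta)-\Lambda^*(-\theta)\le\frac\theta{2n}\sum_{r\in\mathbb Z}x_r^3e^{-(1+\theta/2)x_r}\le\frac\theta{2n}\,\frac{27e^{-3}+2/\log2}{(1+\theta/2)^3}\le\frac{3\theta}{n(1+\theta)},
\]
where the unimodal sum is bounded by the maximum plus the integral. Since $\Lambda_\infty(-\theta)\ge1/(1+\theta)$, we obtain $\Lambda(-\theta)\le\Lambda_\infty(-\theta)e^{\theta(\omega+3/n)}$. Differentiating these two bounds at $0$ gives the estimate of $\kappa$. Inserting them in \eqref{eq:upper} gives the tail bounds. (If $\mu\ge\kappa$ or $\lambda\le\kappa$, the corresponding bound is at least $1$ by Jensen's inequality.)
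\end{proof}

This answers the question of \cite[Sec.~4.2]{Gerin}: in the \textsc{RandomOracle} model and for $N/m$ large enough, the right-tail is exponentially small in $m$ for every $\lambda\ge1.3864$. The table of the introduction is obtained with $0.715\le\alpha_{128}\le0.716$ and $\theta=1.35$, $0.55$ and $0.6$ respectively; there $\Delta<10^{-94}$.

\subsection{How much independence is needed}\label{sec:lower}

The examples below change the law of a binomial count while keeping its first $k$ moments. This device is classical \cite{BGP,PYY}, and the first example is close in spirit to the parity construction of \cite{PT} for min-wise hashing.

\begin{proposition}\label{prop:lower}
Fix $m$, $k$ and $0<\eps\le1/40$. Let $N=m2^\ell$ with $\ell$ large enough, and $x=(1-\eps)\kappa$.

(i) If $4\eps\le e^{-2k-2}$, some law satisfying $(\mathrm H_k)$ has $\PP(\mathcal T_x)\ge1-5/(\eps^2m)$.

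(ii) If $k\le\eps^2m$, some law satisfying $(\mathrm H_k)$ has $\PP(\mathcal T_x)\ge\bigl(ck/(\eps^2m)\bigr)^{k/2}$.
\end{proposition}

For small $\eps$, Lemma \ref{lem:one}(i) gives $t^2=2m\I(x)\asymp\eps^2m$. Take $\eps=10/\sqrt m$ and $k\le\frac15\log m$ in (i), with $m$ large. Then $t$ is bounded and $\PP(\mathcal T_x)\ge0.95$, while $\overline\Phi(t)\le1/2$. In (ii), if $t^2$ exceeds a large constant times $k$, then $\PP(\mathcal T_x)\ge e^{-t^2/4}$, so at least half of the exponent is lost. Both conditions on $k$ in Theorem \ref{th:sharp} are therefore necessary, up to constant factors.

\begin{proof}
Consider independent uniform values, and let $B$ count those below a level $p$. Replace the law of $B$ by another law on the same range with the same first $k$ moments, and keep the conditional law of the values given $B$. The new values are uniform and $k$-wise independent. Indeed, the indicators of being below $p$ are exchangeable, so the law of any $k$ of them is determined by these moments. Given the indicators, the values are independent with unchanged laws.

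A variable $U$ with values in $2^{\mathbb Z}$ satisfies $U=\sum_{u\in2^{\mathbb Z}}\frac u2\one_{U\ge u}$. As $\ell\to\infty$, we thus have $1/\kappa\to\bar u:=\sum_{u\in2^{\mathbb Z}}\frac u2e^{-u}\le1$. Hence $\mathcal T_x$ contains $\{S/m>\bar u+3\eps\}$ for large $\ell$. It is enough to bound the probability of this open event under the limit law of $(U_1,\dots,U_m)$.

(i) Let $y$ be the power of two in $(k+1,2k+2]$, and $p=y2^{-\ell}$. Draw the $J_i$'s independently, then treat the registers independently. In a register with $A$ elements and $Ap\ge k+1$, add $(1-p)^A(-1)^i\binom{k+1}i$ to the binomial probability of having $i$ values below $p$. This preserves the moments of orders $0$ to $k$. The probabilities remain non-negative because $\binom Aip^i\ge\binom{k+1}i$. Since $Ap\to y$ in probability, the $U_j$'s converge to independent variables with
\[
\PP(U_j\ge u)=e^{-u}+e^{-y}(u/y)^{k+1}\quad(u\le y),\qquad\PP(U_j\ge u)=2e^{-u}\quad(u\ge y),
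\]
for $u\in2^{\mathbb Z}$. Their mean is at least $\bar u+\frac y2e^{-y}\ge\bar u+4\eps$, and their second moment is at most $4$. Chebyshev's inequality proves (i).

(ii) Let $p=2^{-\ell}$ and let $B$ count all the $W_i<p$. Its law $\pi$ under $\PP_0$ tends to the Poisson law of mean $m$. Put $b_0=\lfloor(1-40\eps)(m-1)\rfloor$ and $d=\lceil\sqrt{m/k}\rceil$. The nodes $z_{a,i}=m+a+id$, for $0\le a<d$ and $0\le i\le k$, are distinct and satisfy $z_{a,i}-m+1\le4\sqrt{mk}$. The Poisson mass at $m+l$ is at least $e^{-l(l+1)/(2m)}/(e\sqrt m)$, so $\pi(z_{a,i})\ge e^{-8k}/(3\sqrt m)$ for large $\ell$.

For each $a$, let $L_{a,0},\dots,L_{a,k}$ be the values at $b_0$ of the Lagrange basis polynomials for the nodes $z_{a,0},\dots,z_{a,k}$. All nodes are within $46\eps m$ of $b_0$, so
\[
|L_{a,i}|\le\frac{(46\eps m)^k}{d^k\,i!\,(k-i)!}\le H:=\bigl(251\eps\sqrt{m/k}\bigr)^k.
\]
With $q=e^{-8k}/(3\sqrt kH)$, the measure $\pi+q\bigl(\delta_{b_0}-\frac1d\sum_{a,i}L_{a,i}\delta_{z_{a,i}}\bigr)$ is thus a probability law with the same first $k$ moments as $\pi$. We use it as the law of $B$, so that $\PP(B=b_0)\ge q$.

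Given $B=b_0$, the limit law satisfies, for any set $I$ of registers and any $y_j\in2^{\mathbb Z}$,
\[
\PP(U_j\ge y_j\text{ for all }j\in I)=\Bigl(1-\frac1m\sum_{j\in I}\min(y_j,1)\Bigr)^{b_0}\exp\Bigl(-\sum_{j\in I}(y_j-1)_+\Bigr).
\]
It follows that the $U_j$'s have non-positive covariances and second moments at most $5$. Also $\PP(U_j\ge u)\ge e^{-u}$ for $u\in2^{\mathbb Z}$ and $\PP(U_j\ge1)\ge e^{-1+40\eps}$, so their mean is at least $\bar u+7\eps$. Chebyshev's inequality gives $\PP(\mathcal T_x\mid B=b_0)\ge1/2$ for large $\ell$. Thus $\PP(\mathcal T_x)\ge q/2$, which proves (ii).
\end{proof}

\subsection{Applications to polynomial hashing and \textsc{MinCount}}\label{sec:impl}

Encode the elements in the field with $2^w$ elements, where $w>b$, and hash them with a uniform random polynomial of degree less than $k$. This takes $kw$ bits. Appending independent random bits to the hashed values gives a law satisfying $(\mathrm H_k)$. It changes the registers only if some value ends with $w-b$ zeros. Our estimates therefore apply to this hash function, up to an additive error $N2^{b-w}$.

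Initializing the registers at $0$, as in \cite{FFGM}, changes the output only if some register is empty. By \eqref{eq:bonf}, this has probability at most $2me^{-\min(N/m,\,k/4)}$.

Finally, Proposition \ref{prop:large} concerns the minima $Y_j$ themselves. When $k\ge24m$, any probability bound proved in the \textsc{RandomOracle} model for an estimator computed from them holds under $(\mathrm H_k)$, up to $2e^{-k/14}$. This includes the bounds for \texttt{MinCount} in \cite[Prop.~11]{Gerin}.

\end{document}
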